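# Greedy Tree-Sums Disentangle and Generalize Without an Oracle

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sums of decision trees can represent additive structure that a single tree captures only at great cost. Fast Interpretable Greedy-Tree Sums (FIGS) grows such a sum one split at a time, but its two existing guarantees rest on oracles. Disentanglement is known when splits use population quantities, and a generalization bound is known when the trees are supplied in advance. We analyze FIGS itself on a finite sample. For independent feature blocks, we prove that its trees stay within single blocks until the impurity decrease reaches an explicit level. For a fixed split budget this level is $n^{-1/2}$ up to a logarithm, and it is sharp. For univariate components that are smooth or piecewise monotone, with regular endpoints, we follow FIGS down to the noise level. With high probability it grows exactly one tree per relevant feature, ignores the other features, and has squared error $O((\log(nd)/n)^{2/3})$ in dimension $d$. This is the oracle rate up to a logarithm, obtained without pruning, backfitting or sample splitting.

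## 1. Introduction

Decision trees are valued in high-stakes applications because their predictions can be checked by hand. They are, however, inefficient on additive data. Consider the toy model $y=x_1+x_2+\epsilon$. To reach accuracy $h$, a single tree needs about $h^{-2}$ leaves, whereas two trees need about $h^{-1}$ each. For $d$ additive features, this forces a single tree to have squared error of order at least $n^{-2/(d+2)}$ [2].

Tan et al. [1] designed FIGS to avoid this cost and supported it with two theorems for models that are additive over independent feature blocks. The first says that FIGS *disentangles* the model when sample averages are replaced by expectations: each tree uses only one block. The second says that least squares on oracle-chosen trees has squared error $O(\sum_k n^{-2/(d_k+2)})$ outside a rare event, where the $d_k$ are the block sizes. They leave open a corresponding bound for the trees that FIGS learns.

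The difficulty is that FIGS never undoes a split. In the toy model it must make about $n^{1/3}$ splits, the last of which barely exceed the noise, and one split in the wrong tree destroys disentanglement. FIGS also leaves old leaf values unchanged while other trees grow. The errors in these values could accumulate and cause redundant trees to be started.

We remove the population oracle for blocks of any size, and the structural oracle for a broad class of models with univariate components. The main new step is a proof that the errors in old leaf values remain at the noise level of a *single* split throughout the run.

Section 2 describes the algorithm and Section 3 reviews related work. Section 4 summarizes the results, and Section 5 discusses their limits. Formal statements and proofs are in the Supplement.

## 2. FIGS: Algorithm description and stopping rule

We observe $n$ independent copies of $(\mathbf x,y)$. Write $P$ and $P_n$ for the population and empirical measures, and $\|\cdot\|$ and $\|\cdot\|_n$ for their $L^2$ norms. Let $r$ be the current residual. If a split $s$ divides a node $t$ into $L$ and $R$, its *gain* is
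$$
\hat\Delta(s,t,r)=\frac{P_nL\,P_nR}{P_nt}(\bar r_L-\bar r_R)^2 ,
$$
where bars denote sample means. This is the impurity decrease of [1] divided by $n$. The *population gain* $\Delta$ uses $P$ and conditional expectations instead. A gain is zero if a child has zero mass.

At each step FIGS examines all axis-aligned splits of all current leaves, and of the root of a new tree. It makes a split of largest gain and adds $\bar r_L\mathbf 1_L+\bar r_R\mathbf 1_R$ to the fit. We use the impurity stopping rule proposed in [1]: *FIGS with threshold $\eta$* stops when all gains are below $\eta$. Ties, including the position of a split between sample values, may be resolved arbitrarily.

## 3. Related work and its connections to our results

The closest work is [1]. We reuse its observation that splitting a leaf $t$ on another block has $P(t)$ times the population gain of the same split at a new root.

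For CART and random forests, consistency in additive models is proved in [3, 4]. Polynomial rates are available under sufficient impurity decrease conditions [5, 6], and monotone components are studied in [7]. From Klusowski and Tian [4] we take the orthogonal stump representation and the inequality in Lemma 5(a).

Several results give additive rates for other tree ensembles. The theory of random planted forests [8] concerns a modified algorithm with random split points and additional refitting. Fang et al. [9] obtain the rate $n^{-2/3}$ for an averaged form of explainable boosting, under assumptions on the tree geometry. Ki and Guntuboyina [10] analyze global optimizers over the function class of XGBoost and leave the greedy algorithm open. To our knowledge, neither finite-sample disentanglement nor a near-optimal rate has previously been proved for FIGS.

## 4. Theoretical Investigations

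Let $\tau=q\log(2nd)/n$, where $q$ bounds the block sizes. This is the order of the largest gain that noise can produce.

**FIGS disentangles in finite samples.** Theorem 1 bounds the product of two quantities at the first split that mixes blocks: its gain, and the fraction of data outside its leaf. For bounded responses and a fixed split budget, it follows that no mixing occurs above a threshold of order $\sqrt\tau$. No smoothness or density assumption is needed.

**Generalization upper bounds without an oracle.** Theorem 2 treats $K$ Lipschitz univariate components among $d$ independent features. Under an endpoint condition, FIGS returns exactly one tree per component for every small threshold $\eta\ge C_0\tau$. If each component is smooth or piecewise monotone, with constant $\beta_k$, then
$$
\|\hat f-f\|^2\le C\sum_{k=1}^K(\beta_k\eta)^{2/3}.
$$
This is the oracle bound of [1] with $\eta$ in place of $\sigma^2/n$. The fit is also within squared distance $O(\tau)$ of least squares on the same trees. This explains, in our setting, the observation in [1] that backfitting changes little.

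**Both thresholds are sharp.** Proposition 3 shows that no constant multiple of $n^{-1/2}$ suffices in the general setting, even for two splits. In the setting of Theorem 2, exact recovery can fail at a small multiple of $\log n/n$.

## 5. Discussion

**Model class.** Theorem 2 covers fewer models than the oracle bound, and some restriction is unavoidable when FIGS stops above the noise level. For $f=(x_1-\frac12)(x_2-\frac12)$ with uniform features, every root split has zero population gain. By Lemma 7, FIGS then makes no split.

Oscillation causes a similar problem in one dimension. Let $\chi$ be a smooth bump supported in $(\frac14,\frac34)$, and let $f$ be the derivative of $\omega^{-2}\chi(x)\sin\omega x$. Then $f'$ is bounded and the root gains are $O(\omega^{-4})$. If $\omega$ is a large multiple of $\eta^{-1/4}$, FIGS makes no split and has squared error of order $\sqrt\eta$.

**Constants.** Unlike the oracle bound, Theorem 2 assumes sub-Gaussian noise and loses a factor $\log^{2/3}(nd)$. Its constant $C_0$ depends on the model, so we do not claim optimal dependence on $K$. The user need not know $C_0$, since any $\eta\to0$ with $\eta/\tau\to\infty$ is eventually admissible.

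## References

1. Y. S. Tan, C. Singh, K. Nasseri, A. Agarwal, J. Duncan, O. Ronen, M. Epland, A. Kornblith, B. Yu. Fast interpretable greedy-tree sums. arXiv:2201.11931; *PNAS*, 2025.
2. Y. S. Tan, A. Agarwal, B. Yu. A cautionary tale on fitting decision trees to data from additive models. *AISTATS*, 2022.
3. E. Scornet, G. Biau, J.-P. Vert. Consistency of random forests. *Ann. Statist.*, 2015.
4. J. Klusowski, P. Tian. Large scale prediction with decision trees. *JASA*, 2024.
5. C.-M. Chi, P. Vossler, Y. Fan, J. Lv. Asymptotic properties of high-dimensional random forests. *Ann. Statist.*, 2022.
6. R. Mazumder, H. Wang. On the convergence of CART under sufficient impurity decrease condition. *NeurIPS*, 2023.
7. J. Klusowski. Sparse learning with CART. *NeurIPS*, 2020.
8. M. Hiabu, E. Mammen, J. Meyer. Random planted forest: a directly interpretable tree ensemble. arXiv:2012.14563.
9. H. Fang, K. Tan, J. Pipping-Gamon, G. Hooker. Statistical inference for explainable boosting machines. arXiv:2601.18857.
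10. D. Ki, A. Guntuboyina. What functions does XGBoost learn? arXiv:2601.05444.
11. S. Boucheron, O. Bousquet, G. Lugosi. Theory of classification: a survey of some recent advances. *ESAIM Probab. Stat.*, 2005.

# Supplement: Theoretical Results

Sections S1–S4 state and prove the two theorems, and Section S5 proves sharpness. The helper lemmas in Sections S6 and S7 do not rely on the theorems.

## S1. FIGS disentangles additive components in finite samples

**Generative model.** The coordinates of $\mathbf x\in[0,1]^d$ form independent blocks $I_1,\dots,I_K$ of sizes at most $q$. We assume
$$
y=f(\mathbf x)+\epsilon,\qquad f(\mathbf x)=\sum_k f_k(\mathbf x_{I_k}),\qquad \mathbb E\{e^{u\epsilon}\mid\mathbf x\}\le e^{\sigma^2u^2/2}\quad(u\in\mathbb R),
$$
with $f$ bounded. A tree is *pure* if all its splits use one block. If step $i$ adds the values $\bar r_{L_i}$ and $\bar r_{R_i}$, set
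$$
\Lambda_j=\sigma+\|f\|_\infty+\sum_{i\le j}\big(|\bar r_{L_i}|+|\bar r_{R_i}|\big).
$$

**Theorem 1 (Finite-sample disentanglement).** *There is an absolute constant $C$ such that the following hold with probability at least $1-1/n$.*

*(a) If step $j$ is the first to create an impure tree, and it splits the leaf $t$ with gain $\hat\Delta$, then*
$$\hat\Delta\cdot P_n(t^c)\le C\Lambda_{j-1}^2\tau .$$

*(b) If $|y|\le1$, FIGS with at most $m$ splits and threshold $\eta\ge C9^m\sqrt\tau$ returns only pure trees.*

*(c) If $|y|\le1$ and leaves must contain at least $\lambda n$ points, FIGS with threshold $\eta\ge C\sqrt\tau/\lambda$ returns only pure trees, with no split budget.*

## S2. Proof of Theorem 1

We work on the event of Lemma 7. Implicit constants in this section are absolute.

(a) Write $\Lambda=\Lambda_{j-1}$, and let $g$ be the fit before step $j$. All trees are still pure, so $e=f-g$ is additive over the blocks. The split uses a half-space $S$ independent of $t$. Put $p=Pt$ and $w=PS$. Replacing $S$ by its complement if necessary, assume $w\le\frac12$.

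By Lemma 7, $\hat\Delta\lesssim\Lambda^2(pw+\tau)$ and $P_n(t^c)\lesssim1-p+\tau$. The first bound proves the claim if $\tau>1$. Otherwise suppose $\hat\Delta P_n(t^c)\ge M\Lambda^2\tau$ for a large constant $M$. The two bounds give $p(1-p)w\gtrsim M\tau$, so
$$
\xi:=\sqrt{\frac{\tau}{p(1-p)w}}\lesssim M^{-1/2}.
$$
Each of the four cells formed by $t$ and $S$ has probability at least $p(1-p)w$. Its empirical mass therefore has relative error $O(\xi)$. Its mean residual is within $O(\Lambda\xi)$ of the conditional mean of $e$.

Let $\delta=\bar r_{t\cap S}-\bar r_{t\setminus S}$, and define $\delta'$ in the same way on $t^c$. Their population versions agree, by additivity and independence. Hence $\delta'=\delta+O(\Lambda\xi)$.

Let $w_t$ and $w_{t^c}$ be the sample proportions of $S$ in $t$ and $t^c$. The decomposition
$$
\mathbf 1_S-P_nS=\mathbf 1_t(\mathbf 1_S-w_t)+\mathbf 1_{t^c}(\mathbf 1_S-w_{t^c})+(w_t-w_{t^c})(\mathbf 1_t-P_nt)
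$$
is orthogonal in $L^2(P_n)$. Denote the three squared norms by $A,A',A''$. The inner products of the three terms with $r$ are $A\delta$, $A'\delta'$ and a number $N$. Thus $\hat\Delta=A\delta^2$, while the same split at a new root has gain
$$
\hat\Delta_0=\frac{(A\delta+A'\delta'+N)^2}{A+A'+A''}. \tag{1}
$$
We have $A\asymp pw$, $A'\asymp(1-p)w$ and $|w_t-w_{t^c}|\lesssim w\xi$. It follows that $A''\lesssim\xi^2A'$ and $|N|\lesssim\Lambda\xi A'$. Our supposition also gives $|\delta|\gtrsim\sqrt M\Lambda\xi$. Applying $X^2/Y\ge2\delta X-\delta^2Y$ to (1) yields
$$
\hat\Delta_0-\hat\Delta\ge2\delta(A'\delta'+N)-\delta^2(A'+A'')=A'\delta^2\big(1+O(M^{-1/2})\big)>0 .
$$
This contradicts the greedy choice. The argument also applies with a minimum leaf size, because the root split has larger children than the split of $t$.

(b) Take $\sigma=1$. The residuals after step $j$ are bounded by $\Lambda_j$, so $\Lambda_j\le2\cdot3^j$. If an impure split occurs, $t^c$ contains a child of its tree's root. That root split had gain at least $\eta$, so $P_n(t^c)\ge\eta/(4\Lambda^2)$. Part (a) then gives $\eta\lesssim\Lambda^2\sqrt\tau$, a contradiction for large $C$.

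(c) Initially $\|r\|_n^2\le1$. Each step lowers it by at least $\max\{\eta,\lambda(\bar r_L^2+\bar r_R^2)\}$. By Cauchy–Schwarz, $\Lambda\le2+\sqrt{2/(\eta\lambda)}$. Since $P_n(t^c)\ge\lambda$, an impure split would imply $\eta\lambda\lesssim\tau/(\eta\lambda)$, again a contradiction. ∎

## S3. Generalization upper bounds for learned tree structures

Now let $\mathbf x$ be uniform on $[0,1]^d$, so that $q=1$, and let $f(\mathbf x)=\sum_{k=1}^Kf_k(x_k)$ with $K\le d$. The noise is as before. Each $f_k$ is nonconstant and $\beta_k$-Lipschitz, and satisfies the following condition.

**(E)** At each $z\in\{0,1\}$, either $f_k$ is constant near $z$, or $(f_k(x)-f_k(z))/|x-z|^\theta$ has a finite nonzero limit as $x\to z$ for some $\theta>0$.

Condition (E) holds for every function analytic on $[0,1]$. It also holds on the open dense subset of $C^1[0,1]$ where both endpoint derivatives are nonzero.

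**Theorem 2 (Complete disentanglement and generalization without an oracle).** *There is a constant $C_0$, depending only on $\sigma,f_1,\dots,f_K$, with the following property. Let $C_0\tau\le\eta\le1/C_0$, and let $\hat f$ be the output of FIGS with threshold $\eta$. With probability at least $1-3/n$:*

*(a) There are exactly $K$ trees. After relabeling, tree $k$ splits only on $x_k$ and has at most $12(\beta_k^2/\eta)^{1/3}$ splits.*

*(b) The least squares fit $\tilde f$ on these trees satisfies $\|\tilde f-\hat f\|^2\le C_0\tau$.*

*(c) We have $\|\hat f-f\|^2\le2\sum_k\beta_k\sqrt\eta$.*

*(d) If each $f_k$ either has finitely many monotone pieces or has a $\beta_k$-Lipschitz derivative, then for an absolute constant $C$,*
$$
\|\hat f-f\|^2\le C\sum_{k=1}^K(\beta_k\eta)^{2/3}.
$$

Taking $\eta=C_0\tau$ gives the rate $(\log(2nd)/n)^{2/3}$. FIGS commutes with increasing transformations of the features. The theorem therefore extends to independent features with continuous, strictly increasing distribution functions $F_k$, with the hypotheses imposed on $f_k\circ F_k^{-1}$.

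## S4. Proof of Theorem 2

Here $\lesssim$ and $O(\cdot)$ hide constants that depend on the model, but not on $n,d,\eta$ or $C_0$. We choose $C_0$ last, which makes $\tau/\eta$, $\eta$ and $1/n$ as small as needed. Set
$$h=\tfrac1{12}\min_k(\eta/\beta_k^2)^{1/3}.$$

We work on the events of Lemmas 7 and 8. We also require that no two sample values of a relevant feature lie within $n^{-4}$ of each other. This fails with probability at most $K/n^2\le1/n$.

Each split point on a relevant feature can then be moved by at most $n^{-4}$ to the grid $n^{-4}\mathbb Z$ without changing how it divides the sample. The result is another valid run of FIGS, which we analyze until the last paragraph. We may also start from the fit $g_0=P_ny$, since this changes neither the gains nor any later fit.

**Notation.** Let $g_j$ be the fit after $j$ steps, and put $r_j=y-g_j$ and $e_j=f-g_j$. Let $V_j$ be the span of the constants and the leaf indicators, and let $\Pi_j$ be the $L^2(P)$ projection onto $V_j$. The quantity
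$$
W_j=\sup\{P_n[r_ju]:u\in V_j,\ \|u\|\le1\}
$$
measures how far the leaf values are from solving the normal equations. Note that $W_0=0$.

Regard a relevant feature that has not been split as having a tree with the single leaf $[0,1]$. A split is *internal* if it splits a leaf of tree $k$ on $x_k$. While all splits are internal, we identify leaves with intervals and write $|t|$ for length. By independence, the population gain of an internal split is the same for $e_j$ as for $f_k$.

Let $G_j$ be the largest internal population gain after step $j$, and let $D_j$ be the population gain of step $j$. Call step $j$ *regular* if it is internal and
$$D_j\ge\max\{\tfrac34G_{j-1},\ \eta/2\}.$$
Our induction hypothesis is that steps $1,\dots,m$ are regular and that $W_j\le\sqrt\eta$ for $j<m$. It is vacuous for $m=0$.

**Step 1: Geometry of the trees.** By Lemma 4, split points of tree $k$ with population gain at least $x$ are separated from each other, and from $0$ and $1$, by at least $(x/\beta_k^2)^{1/3}/9$. Tree $k$ therefore has at most
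$$
9(\beta_k^2/x)^{1/3} \tag{2}
$$
such splits. In particular, all leaves have length at least $h$, and $m+K\le K/h$.

Lemma 4 also applies to the first split of each tree. Since each $f_k$ is nonconstant, there is a model constant $c_*>0$ such that all leaves of a tree that has been split have length at most $1-c_*$.

Let $1\le j\le m$. By (2), some step $i\le j$ has $D_i\lesssim j^{-3}$, and hence $G_{i-1}\lesssim j^{-3}$. Each internal step lowers the squared projection error by exactly its population gain. Lemma 5(a) therefore gives
$$
\sum_{l=j+1}^mD_l\le\|f-\Pi_jf\|^2\le\|f-\Pi_{i-1}f\|^2\lesssim j^{-3/2}. \tag{3}
$$
For $j=0$, the sum is at most the variance of $f$.

**Step 2: Size of the fitted function.** Let $j\le m$. Each $u\in V_j$ has an orthogonal decomposition $u=Pu+\sum_ku^{(k)}(x_k)$ with centered components. Absorbing $Pu$ into the first component gives $u=\sum_tu_t\mathbf 1_t$, a sum over $j+K$ leaves with $\sum_t|t|u_t^2=\|u\|^2$. Consequently
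$$
\sum_t|u_t|\sqrt{|t|}\le\sqrt{j+K}\,\|u\|,\qquad\sum_t|u_t|\lesssim\|u\|/h. \tag{4}
$$
Since $h^2\ge\tau$, Lemma 7 gives, for leaves $t,t'$ of different trees,
$$
|(P_n-P)t|\lesssim\sqrt{\tau|t|},\qquad|(P_n-P)(t\cap t')|\lesssim\sqrt{\tau|t||t'|}. \tag{5}
$$
Expanding $u^2$ shows that $|(P_n-P)u^2|\lesssim(\sqrt\tau/h)\|u\|^2\lesssim\eta^{1/6}\|u\|^2$. Hence
$$
\|u\|_n^2\ge\tfrac12\|u\|^2\qquad(u\in V_j). \tag{6}
$$

The function $\Pi_jf$ is a combination of a constant and half-space indicators, with absolute coefficients summing to at most $\|f\|_\infty+\sum_k\beta_k$. By Lemma 7, $|P_n[(y-\Pi_jf)\mathbf 1_t]|\lesssim\sqrt{\tau|t|}$ for every leaf. Put $z_j=g_j-\Pi_jf$. Then
$$\|z_j\|_n^2=P_n[(y-\Pi_jf)z_j]-P_n[r_jz_j],$$
so (4) and (6) give
$$
\|z_j\|\lesssim\sqrt{\tau/h}+W_j. \tag{7}
$$
If $W_j\le\sqrt\eta$, the absolute leaf coefficients of $z_j$ sum to $O(\sqrt{\tau/h^3}+\sqrt\eta/h)=O(1)$. **Thus Lemma 7 applies to $g_j$ with $\Lambda\lesssim1$ whenever $W_j\le\sqrt\eta$.**

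**Step 3: Errors in old leaf values do not accumulate.** Suppose step $j\le m$ splits $t_j$ into $L_j$ and $R_j$. The span of $\mathbf 1_{L_j}$ and $\mathbf 1_{R_j}$ has an orthonormal basis in $L^2(P)$ consisting of $a_j=\mathbf 1_{t_j}/\sqrt{|t_j|}$ and a centered stump $\psi_j$. We have $a_j\in V_{j-1}$, and $V_j=V_{j-1}\oplus\mathbb R\psi_j$ is an orthogonal sum. Write
$$g_j-g_{j-1}=c_j\psi_j+b_ja_j .$$
By Step 2 and Lemma 7, this update is within $O(\sqrt\tau)$ in norm of the population projection of $e_{j-1}$ onto that span. Also $P[e_{j-1}a_j]=P_n[r_{j-1}a_j]+O(\sqrt\tau)$. Hence
$$
|c_j|\lesssim\sqrt{D_j},\qquad|b_j|\le W_{j-1}+O(\sqrt\tau)\lesssim\sqrt\eta. \tag{8}
$$

Take $u\in V_m$ with $\|u\|\le1$, and propagate it backwards through the run:
$$
u_m=u,\qquad u_{j-1}=u_j-P[u_j\psi_j]\psi_j-P[u_ja_j]a_j. \tag{9}
$$
Then $u_{j-1}\in V_{j-1}$ and $\|u_{j-1}\|\le1$. Moreover, $u_{j-1}$ has population mean zero on $t_j$. If $t_j$ belongs to tree $k$, the $k$th component of $u_{j-1}$ is constant on $t_j$, so
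$$
u_{j-1}=\sum_{l\ne k}u_{j-1}^{(l)}(x_l)\quad\text{on }t_j. \tag{10}
$$
The residual $r_j$ has sample mean zero on both $L_j$ and $R_j$. Therefore $P_n[r_ju_j]=P_n[r_ju_{j-1}]$. Telescoping gives, for $i<m$,
$$
P_n[r_mu]=P_n[r_iu_i]-P_n\Big[\sum_{j=i+1}^mc_j\psi_ju_{j-1}\Big]-\sum_{j=i+1}^mb_jP_n[a_ju_{j-1}].
$$
Take $i=\lfloor m/2\rfloor$ and bound the three terms in absolute value.

- The first is at most $W_i$.
- By Lemma 8, (8) and (3), the second is $O(\sqrt{m\tau}\,m^{-3/4})$.
- By (10), (5) and Cauchy–Schwarz, $|P_n[a_ju_{j-1}]|\lesssim\sqrt{m\tau}$. The third is therefore $O(m^{3/2}\sqrt{\eta\tau})$.

Thus
$$
W_m\le W_{\lfloor m/2\rfloor}+O\big(\sqrt\tau\,(m^{-1/4}+m^{3/2}\sqrt\eta)\big).
$$
The same inequality holds at every earlier positive time. Iterating it produces two geometric sums. Since $m^{3/2}\sqrt\eta\lesssim1$, we obtain
$$
W_m\lesssim\sqrt\tau. \tag{11}
$$
For large $C_0$ this implies $W_m\le\sqrt\eta$, so Step 2 applies to $g_m$.

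**Step 4: The next split is regular.** Call the square root of a gain its *score*. There is $\nu\lesssim\sqrt\tau$ with two properties.

First, the empirical and population scores of every candidate split differ by at most $\nu$, by Lemma 7. Second, a root split on $x_k$ at an existing split point of tree $k$ has population score at most $\nu$. Indeed, its stump lies in $V_m$, so its empirical score is at most $\sqrt2W_m$ by (6).

Fix a small $\delta>0$ and take $C_0$ large enough that $\nu\le\delta\sqrt\eta$. Suppose FIGS makes another split, with population score $\gamma$. Then $\gamma\ge(1-\delta)\sqrt\eta$ and $\nu\le2\delta\gamma$. By the greedy choice,
$$
\text{every candidate has population score at most }(1+4\delta)\gamma. \tag{12}
$$
We exclude the three kinds of split that are not internal.

*A split on an irrelevant feature* has population score zero.

*A split of a leaf $t$ of an existing tree on another relevant feature* has $\sqrt{|t|}$ times the population score of the same split at a root. Since $|t|\le1-c_*$, this contradicts (12) for small $\delta$.

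*A second tree on $x_k$* requires more care. Let $U(s)=\int_0^se_m^{(k)}$, where $e_m^{(k)}$ is the centered $k$th component of $e_m$. The root score at $s$ is $|U(s)|/\sqrt{s(1-s)}$. At existing split points it is at most $\nu<\gamma$, so the chosen $s$ is interior to a leaf $(a,b)$ of tree $k$.

By concavity of $\sqrt{s(1-s)}$, the chord of $U$ over $[a,b]$ is bounded in absolute value by $\nu\sqrt{s(1-s)}$. The difference between $U$ and this chord is $\int_a^s(f_k-\mu)$, where $\mu$ is the mean of $f_k$ on the leaf. Let $\gamma'$ be the population score of the internal split at $s$. Formula (14) below gives
$$
\gamma\le\rho\gamma'+\nu,\qquad\rho^2=\frac{(s-a)(b-s)}{(b-a)s(1-s)}\le1. \tag{13}
$$
Together with (12), this implies $\gamma'\ge(1-2\delta)\gamma$ and $\rho\ge(1-2\delta)/(1+4\delta)$. For small $\delta$, the first inequality and (12) make the internal split good in the sense of Section S6. The second inequality then contradicts Lemma 6.

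The chosen split is therefore internal. It is regular by (12) and the lower bound on $\gamma$. This completes the induction.

**Step 5: Conclusion.** By (2), FIGS stops at some time $m$, and then $G_m\le(\sqrt\eta+\nu)^2\le2\eta$. Each $f_k$ has a positive maximal root gain, so for small $\eta$ every relevant feature has been split. Together with (2) at $x=\eta/2$, this proves (a).

For $u=\tilde f-g_m$, the normal equations give $\|u\|_n^2=P_n[r_mu]\le W_m\|u\|$. Now (6) and (11) prove (b).

Finally,
$$\|g_m-f\|^2=\|f-\Pi_mf\|^2+\|z_m\|^2 .$$
The first term is the sum of the univariate approximation errors, which Lemma 5 bounds with $G=2\eta$. By (7) and (11), the second is $O(\eta^{2/3}/C_0)$. For large $C_0$, this term and the $O(\eta^{3/4})$ terms from Lemma 5(b) are at most $\sum_k(\beta_k\eta)^{2/3}$. This proves (c) and (d).

Moving the split points back changes $\hat f$ and $\tilde f$ only on a set of measure at most $mn^{-4}$. Both functions are $O(1)$, by (4) and Step 2, so these changes are negligible. ∎

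## S5. Sharpness of the stopping thresholds

**Proposition 3.** *(a) For every $a>0$, there are models with two independent features and $|y|\le3$ for which FIGS with threshold $a/(5\sqrt n)$ creates an impure tree at its second step, with probability bounded away from zero as $n\to\infty$.*

*(b) Let $\mathbf x$ be uniform, $d\ge2$, and $y=x_1+\epsilon$ with independent standard Gaussian noise. If $\eta\le\log n/(20n)$, FIGS splits on an irrelevant feature with probability tending to one.*

*Proof.* (a) Let $p=a/\sqrt n$. Take $x_1$ and $x_2$ to be Bernoulli with means $p$ and $\frac12$, and let $y=x_1+\sqrt p\,x_2+\epsilon$ with an independent random sign $\epsilon$.

By Lemma 7, with probability tending to one the first split uses $x_1$. The second uses $x_2$, has gain $(1+o(1))p/4$, and occurs either at a new root or in $t=\{x_1=0\}$.

In (1) we have $N=0$, because the residual is centered on both leaves. Moreover $A'/A\to0$ and $\delta/\sqrt p\to1$ in probability. By the central limit theorem, $\delta'/\sqrt p$ converges to a normal variable with mean $1$ and variance $4/a^2$. Hence $-\delta<\delta'<0$ with positive limiting probability. On this event $\hat\Delta_0<A\delta^2$, and FIGS splits $t$.

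(b) All statements below hold with probability tending to one. Run FIGS on $(x_1,y)$ alone with threshold $\eta_1=\log n/(20n)$. Its residual is centered on each leaf. A root score is therefore the corresponding internal score times the empirical version of $\rho$, which is less than one. So this run grows a single tree.

The run extends the one with threshold $C_0\log(2n)/n$. By the proof of Theorem 2, that shorter run has $O(n^{1/3})$ leaves. Their lengths are $O((\log n/n)^{1/3})$, since the best population gain on $t$ is $|t|^3/16$. In particular, all final leaves contain at most $n^{0.7}$ points.

Each split lowers $\|r\|_n^2$ by at least $\eta_1$, so there are $O(n/\log n)$ leaves. There are $e^{o(n)}$ partitions of the sample into that many intervals. By a chi-square tail bound and a union bound, the projections of $\epsilon$ onto all these partitions have empirical norm $o(1)$. Hence $\|r-\epsilon\|_n=o(1)$ at the end of both runs. The total decrease between them is $o(1)$, so the final number of leaves is in fact $o(n/\log n)$.

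At least $0.15n$ final residuals are at least $1$. Call a leaf *rich* if it has at least $2\log n$ points, of which at least a tenth have $r\ge1$. Rich leaves contain at least $0.04n$ points, so there are at least $0.04n^{0.3}$ of them.

Put $k=\lfloor\log n/15\rfloor$. The feature $x_2$ is independent of this run. Independently in each rich leaf, the $k$ points with smallest $x_2$ all have $r\ge1$ with probability at least $20^{-k}\ge n^{-0.2}$. Some leaf therefore admits a split on $x_2$ with gain at least $k/n>\eta_1$.

Different internal splits of the sample almost surely have different gains. The full algorithm thus follows this run as long as it uses only $x_1$. If it reaches the end of the run, its next split is on an irrelevant feature. ∎

## S6. Helper lemmas on univariate splits

Let $\varphi$ be $\beta$-Lipschitz on $[0,1]$. On an interval $t=(a,b)$, let $e$ be $\varphi$ minus its mean on $t$, and let $U_t(s)=\int_a^se$. The population gain at $s$ is
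$$
\Delta(s)=\frac{(b-a)\,U_t(s)^2}{(s-a)(b-s)}. \tag{14}
$$
A split is *good* if its gain is positive and at least $\frac34$ of the largest gain on $t$. Implicit constants in this section are absolute.

**Lemma 4 (Gain and side lengths).** *Both children of a good split with gain $D$ have length at least $(D/\beta^2)^{1/3}/9$.*

*Proof.* By symmetry, let the shorter child be $(a,a+\ell)$. Let $\mu$ be the mean of $e$ on this child, and $\mu'$ its mean on $(a,a+3\ell/2)$. Then $D\le2\mu^2\ell$ and $|\mu-\mu'|\le\beta\ell$.

By (14), the gain at $a+3\ell/2$ is at least $\frac32(\mu'/\mu)^2D$. Goodness implies $\mu'^2\le\frac89\mu^2$, so $|\mu|\le18\beta\ell$. Thus $D\le648\beta^2\ell^3\le\beta^2(9\ell)^3$. ∎

**Lemma 5 (Small gains imply small error).** *Partition $[0,1]$ into intervals on which all gains are at most $G>0$, and define $e$ on each interval as above.*

*(a) We have $\int e^2\le\beta\sqrt G$.*

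*(b) If $\varphi$ has $N$ monotone pieces, then $\int e^2\lesssim(\beta G)^{2/3}+N\beta^{1/2}G^{3/4}$.*

*(c) If $\varphi'$ is $\beta$-Lipschitz, then $\int e^2\lesssim(\beta G)^{2/3}$.*

*Proof.* Let $\delta(x)$ be the distance from $x$ to the ends of its interval $t$. By (14), $|U_t(x)|\le\sqrt{G\delta(x)}$.

(a) Integration by parts gives $\int_te^2=-\int_tU_t\varphi'\le\beta|t|\sqrt G$. Now sum over $t$.

For the other parts put $\ell_0=(G/\beta^2)^{1/3}$, so that $G/\ell_0=\beta^2\ell_0^2=(\beta G)^{2/3}$. If $|t|\le2\ell_0$, then $|e|\le2\beta\ell_0$ on $t$. We may therefore assume $|t|>2\ell_0$.

(b) The mean of $e$ on either end segment of length $\ell_0$ has absolute value at most $\beta\ell_0$. Hence $|e(x)|\le2\beta\ell_0$ when $\delta(x)\le\ell_0$.

For other $x$ and any $\ell\le\delta(x)$, the means of $e$ on $[x-\ell,x]$ and $[x,x+\ell]$ have absolute value at most $3\sqrt{G\delta(x)}/\ell$. Let $\zeta(x)$ be the distance to the nearest end of a monotone piece, and put $w=(G/\beta^2)^{1/4}$.

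If $\zeta(x)\ge w$, take $\ell=\min\{\delta(x),\zeta(x)\}$. Monotonicity places $e(x)$ between the two means. Otherwise take $\ell=\min\{\delta(x),w\}$, so that $e(x)$ is within $\beta w=\sqrt G/w$ of either mean. In both cases
$$
e(x)^2\lesssim\frac G{\ell_0}+\frac G{\max\{\zeta(x),w\}^2}.
$$
The integral of the right side is $O(G/\ell_0+NG/w)$, as required.

(c) We use the usual Landau–Kolmogorov interpolation argument. Cover $x$ by a subinterval of $t$ of length $\ell=\min\{|t|,(G/\beta^2)^{1/6}\}$. On this subinterval, $e$ is within $\beta\ell^2$ of an affine function, and its means on the two halves are $O(\sqrt{G|t|}/\ell)$. An affine function is bounded by twice the larger of its absolute means on the two halves. Hence
$$|e(x)|\lesssim\sqrt{G|t|}/\ell+\beta\ell^2\lesssim(\beta G)^{1/3},$$
where the case $\ell=|t|$ uses $|t|>\ell_0$. ∎

**Lemma 6 (Advantage of an existing tree).** *Suppose $\varphi$ satisfies (E), and let $c>0$. There is $\rho_0<1$ such that every good split of an interval of length at most $1-c$ has $\rho\le\rho_0$, with $\rho$ as in (13).*

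*Proof.* A direct calculation gives
$$
\rho^{-2}=1+\frac{(1-s)a}{s-a}+\frac{s(1-b)}{b-s}\ge1+c\min\{s,1-s\}.
$$
Suppose $\rho\to1$ along a sequence of good splits. After passing to a subsequence and reflecting, we have $s\to0$. The first fraction forces $a/s\to0$. Then $1-b\ge c/2$ eventually, and the second fraction forces $b/s\to\infty$.

By (E), $\varphi(x)=\varphi(0)+\kappa x^\theta(1+o(1))$, where $\kappa=0$ only if $\varphi$ is constant near $0$. Let $\alpha$ be $\varphi(0)$ minus the mean of $\varphi$ on $(a,b)$, and let $\alpha'=\kappa s^\theta/(\theta+1)$. The gain at $s$ is positive, so $Z=|\alpha|+|\alpha'|>0$ eventually. Along a further subsequence, $(\alpha,\alpha')/Z\to(A,A')\ne(0,0)$.

For each fixed $u\ge1$, formula (14) gives
$$
\frac{\Delta(us)}{sZ^2}\longrightarrow u(A+A'u^\theta)^2 .
$$
Goodness bounds this limit by $\frac43(A+A')^2$ for every $u$. But the limit is unbounded in $u$, a contradiction. ∎

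## S7. Helper lemmas on concentration

A *$q$-box* is a product of intervals that restricts at most $q$ coordinates. Let $\mathcal A$ consist of the sets $Q\cap H$ and $Q^c\cap H$, where $Q$ is a $q$-box and $H$ is a $1$-box.

**Lemma 7 (Uniform control of gains).** *With probability at least $1-1/n$, the following hold simultaneously, with absolute constants. Let $g=\sum_ic_i\mathbf 1_{Q_i}$ be any finite combination of $q$-boxes, and let $\Lambda\ge\sigma+\|f\|_\infty+\sum_i|c_i|$. For all $A\in\mathcal A$,*
$$
|P_nA-PA|\lesssim\sqrt{\tau PA}+\tau,
$$
$$
\big|P_n[(y-g)\mathbf 1_A]-P[(f-g)\mathbf 1_A]\big|\lesssim\Lambda\big(\sqrt{\tau PA}+\tau\big).
$$
*For every split $s$ of a $q$-box $t$,*
$$
\Big|\sqrt{\hat\Delta(s,t,y-g)}-\sqrt{\Delta(s,t,f-g)}\Big|\lesssim\Lambda\sqrt\tau .
$$

*Proof.* We use the Vapnik–Chervonenkis relative deviation inequality [11, Theorem 5.1]. For a class with shatter coefficient $\mathcal S$, it states that with probability at least $1-2\delta$ every member $B$ satisfies
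$$
|P_nB-PB|\le2\sqrt{\max\{PB,P_nB\}\log(4\mathcal S(2n)/\delta)/n}.
$$
Apply this with $\delta=1/(4n)$ to the sets $A\cap Q\cap\{f>u\}$, where $A\in\mathcal A$, $Q$ is a $q$-box and $u\in\mathbb R$. This class has $\log\mathcal S(2n)\lesssim q\log(2nd)$, which gives the first bound for all these sets.

Summing over the $Q_i$ controls the contribution of $g$ to the second bound. Integrating over $|u|\le\|f\|_\infty$ controls that of $f$. Conditionally on the features, a sub-Gaussian union bound gives $|P_n[\epsilon\mathbf 1_A]|\lesssim\sigma\sqrt{\tau P_nA}$ for all $A\in\mathcal A$, except with probability $1/(2n)$. The second bound follows.

For the third, let $L$ be the child of smaller probability. Suppose $PL$ exceeds a large multiple of $\tau$, and put $\xi=\sqrt{\tau/PL}$. Both child masses have relative error $O(\xi)$, and both child means have error $O(\Lambda\xi)$. The weight $PL\,PR/Pt$ is at most $PL$, so the two square roots differ by $O(\sqrt{PL}\,\Lambda\xi)=O(\Lambda\sqrt\tau)$.

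Otherwise $PL$ and $P_nL$ are both $O(\tau)$. Both gains of $f-g$ are then $O(\Lambda^2\tau)$, and the empirical gain of $\epsilon$ is $O(\sigma^2\tau)$. The triangle inequality completes the proof. ∎

The last lemma uses the setting and constants of Section S4. A *history* is a sequence of internal splits at points of $n^{-4}\mathbb Z$ whose leaves all have length at least $h$. A history of length $m$ determines $V_m$, the stumps $\psi_j$, and the linear maps $u\mapsto u_j$ in (9), without reference to the data.

**Lemma 8 (Uniform control over histories).** *With probability at least $1-1/n$, every history of length $m\ge1$, every $c\in\mathbb R^m$ and every $u\in V_m$ satisfy*
$$
\Big|P_n\Big[\sum_{j=1}^mc_j\psi_ju_{j-1}\Big]\Big|\lesssim\sqrt{m\tau}\,\|c\|_2\|u\|.
$$

*Proof.* Fix a history and unit vectors $c$ and $u$. By (10), which depends only on the history, the function being averaged is $F=\sum_{k\ne l}F_{kl}$, where
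$$
F_{kl}=\sum_{j\text{ in tree }k}c_j\psi_j(x_k)\,u_{j-1}^{(l)}(x_l).
$$
Independence and the orthonormality of the $\psi_j$ give $PF_{kl}=0$ and $\|F_{kl}\|\le1$. The function $F_{kl}$ is constant on rectangles of area at least $h^2$, so $\|F_{kl}\|_\infty\le1/h$. By Bernstein's inequality,
$$|P_nF|\lesssim\sqrt{x/n}+x/(nh)$$
except with probability $2e^{-x}$.

The map $(c,u)\mapsto P_nF$ is bilinear on spaces of dimensions $m$ and $m+1$. Its norm is at most twice its largest absolute value on a pair of $\frac14$-nets of the unit spheres, which can be chosen to contain at most $9^{2m+1}$ pairs. There are at most $(K(n^4+1))^m$ histories of length $m$.

Take $x$ to be a large multiple of $m\log(2n)$, and apply a union bound over nets, histories and $m$. The resulting bound is $O(\sqrt{m\tau}+m\tau/h)$. Since $m\le K/h$ and $\tau\le\eta\lesssim h^3$, this is $O(\sqrt{m\tau})$. ∎
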